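# Obstructions to simple equivalent structures for solute transport networks with two or three mobile zones

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one mobile zone, every controllable network of diffusive exchanges has the same input-output map as a star (MRMT) and as a chain (MINC) with as many zones. We show that this stops at one mobile zone. With two mobile zones, any prescribed graph can be forced, by a controllable network, to be a minor of all equivalent networks with the same number of zones. With three mobile zones, extra zones do not restore a simple form. There are non-controllable networks whose equivalents of any size contain a prescribed minor, and controllable networks with $n$ zones whose equivalents of any size have treewidth $\Omega(\sqrt n)$. Equivalence is exact, among networks with positive volumes and non-negative symmetric exchange rates. The case of two mobile zones with extra zones is left open.

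**Key-words.** Mass transfer models, positive realizations, canonical forms, graph minors.

**AMS subject classifications.** 93B10, 93B15, 15B48, 05C83.

## 1 Introduction

Solutes in soils and fractured rocks travel along a few fast channels and are stored in stagnant pores. The Multi-Rate Mass Transfer model [HG95] arranges the stagnant zones in a star around the flowing one, and the Multiple INteracting Continua model [PN85] arranges them in a chain. Babey, de Dreuzy and Casenave [BDC15] reduced general structures to the star. Rapaport, Rojas-Palma, de Dreuzy and Ramírez [RRDR16] proved that a controllable network with one mobile zone is equivalent to both, with the same number of zones and with physically meaningful parameters. These two models correspond to the Foster and Cauer forms of circuit theory.

A block of rock may, however, exchange solute with several fractures. One may then hope to replace the star and the chain by another simple family, such as bundles of chains, ladders or planar meshes. We show that this hope fails.

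Related questions have been studied in several fields. Canonical forms are known for aggregated Markov models [K89, BYP05], with no general guarantee on the signs of the rates. Du and Li [DL26] characterize the connectivity patterns that realize nearly all transfer matrices, when signs are free. Closest to our setting, Calzavara, Consolini and Kavaja [CCK20] parameterize the RC networks of a given dimension that fit given data, and search numerically for the sparsest. Lower bounds on the *size* of positive or passive realizations are well known [BF04, H17], and the sufficiency of series-parallel circuits is an old question [F68]. We know of no earlier result that forces unbounded treewidth, or arbitrary minors, in diffusive networks with a fixed number of ports.

We consider $n=p+m$ zones. The first $p$ are *mobile*: each has unit volume and is crossed by a unit flow, with its own input and output concentrations. The vector $S$ of concentrations satisfies
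$$\dot S=AS+BS_{in},\qquad S_{out}=B^tS,\qquad B=\begin{bmatrix}I_p\\0\end{bmatrix}.$$

**Assumptions 1.1.** One has $A=-BB^t-V^{-1}M$. The matrix $V$ is positive diagonal, with $V_1=\dots=V_p=1$. The matrix $M$ is symmetric and irreducible, with non-positive off-diagonal entries and zero row sums.

Such a system is called a *network*. For $p=1$ this is the class of [RRDR16]. The graph of a network joins distinct zones $i,j$ when their exchange rate $d_{ij}=-M_{ij}$ is positive. Two networks are *equivalent* when they have the same transfer matrix.

Section 2 gives a symmetric form of the problem, and Section 3 defines two configurations. Section 4 treats $p=2$ for equivalent networks of the same dimension. Section 5 treats $p=3$ for equivalent networks of any dimension. Section 6 draws consequences.

## 2 Notations and preliminary results

We write $e_i$ for the canonical basis vectors, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the Euclidean and operator norms. A matrix is *Metzler* if its off-diagonal entries are non-negative.

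A *minor* of a graph is obtained by deletions and edge contractions. A *tree decomposition* attaches a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the bags containing a given vertex must form a non-empty subtree. The *treewidth* is the least possible size of the largest bag, minus one. Stars and chains have treewidth one. Treewidth is at least the minimum degree, and it does not increase under taking minors.

We call *pair* a symmetric Metzler $m\times m$ matrix $N$ together with a non-negative $m\times p$ matrix $b=[b_1,\dots,b_p]$, such that the graph of $\left[\begin{smallmatrix}0&b^t\\ b&N\end{smallmatrix}\right]$ is connected. Its *response* is $H(s)=b^t(sI-N)^{-1}b$. We denote by $\mathcal C$ its controllable subspace, spanned by the vectors $N^ib_j$.

**Lemma 2.1.** *Every network defines a pair with the same graph, and equivalent networks define pairs with the same response. The transfer matrix has McMillan degree $p+\dim\mathcal C$, and the network is controllable exactly when the pair is. Conversely, every pair with $N$ negative definite comes from a network.*

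*Proof.* Let $M_{00}$ be the mobile block of $M$, and define the pair by
$$V^{1/2}AV^{-1/2}=\begin{bmatrix}-I-M_{00}&b^t\\ b&N\end{bmatrix}.$$
The transfer matrix is $((s+1)I+M_{00}-H(s))^{-1}$, which determines $H$. This symmetric realization has controllable subspace $\mathbb R^p\oplus\mathcal C$, on which it is observable.

Conversely, the vector $\nu=-N^{-1}b\mathbf 1$ is positive by connectedness. For immobile zones $x\ne x'$ and a mobile zone $i$, take $V_x=\nu_x^2$, $d_{xx'}=\nu_xN_{xx'}\nu_{x'}$ and $d_{xi}=\nu_xb_{xi}$. The identity $N\nu+b\mathbf 1=0$ gives the required diagonal entries. ∎

Subtracting a multiple of the identity from $N$ translates the response and changes neither the graph nor $\mathcal C$. It is therefore enough to work with pairs, without asking $N$ to be negative definite.

**Lemma 2.2.** *If $(N,b)$ and $(N',b')$ have the same response, there is a linear isometry $U$ defined on $\mathcal C$ with $Ub=b'$ and $UN=N'U$.*

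*Proof.* The families $N^ib_j$ and $N'^ib'_j$ have the same Gram matrix, whose entries are the coefficients of $H$ at infinity. ∎

## 3 The chord and polygon configurations

### 3.1 Chords

Let $m=6q$, and split the integers $2,5,8,\dots,m-1$ into $q$ couples $x_j<y_j$. The other elements of $\{1,\dots,m\}$ form the *spine*. Here we number the two mobile zones $0$ and $m+1$.

**Definition 3.1.** The *chord graph* $\Gamma$ consists of the path from $0$ to $m+1$ through the spine in increasing order, together with the $q$ paths $(x_j-1,\,x_j,\,y_j,\,y_j+1)$.

This graph has maximum degree three and $7q+1$ edges. Every graph with $q$ edges and no isolated vertex is a minor of a chord graph. Indeed, give each vertex as many consecutive triples $\{3\sigma-2,3\sigma-1,3\sigma\}$ as its degree, couple the middle elements according to the edges, and contract.

### 3.2 Polygons

Fix $k\ge3$. Put $K=4k$, $\xi=(1,0)^t$, and $\vartheta_j=\pi(k+j-1)/K\in[\pi/4,\pi/2)$ for $j=1,\dots,k$. We consider orthonormal bases
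$$u_j=(\cos\vartheta_j,\pm\sin\vartheta_j)^t,\qquad v_j=(\sin\vartheta_j,\mp\cos\vartheta_j)^t.$$
Whatever the signs, no two of the $v_j$ are parallel. Given numbers $a_j$, define
$$\Lambda_j=a_jI-v_jv_j^t,\qquad F_1(s)=\xi,\qquad F_{j+1}(s)=(sI-\Lambda_j)^{-1}F_j(s).$$
The eigenvalues of $\Lambda_j$ are $a_j$ and $a_j-1$, with eigenvectors $u_j$ and $v_j$. Put $F_j^+=F_j(a_j)$ and $F_j^-=F_j(a_j-1)$.

**Lemma 3.1.** *The signs and the numbers $a_j\ge a_{j-1}+2$ can be chosen so that $u_j^tF_j^\pm>0$ and $v_j^tF_j^\pm>0$ for all $j$, and so that, for some constant $C$,*
$$\|Z-I\|\le C\left(|u_j^t(Z-I)F_j^+|+|v_j^t(Z-I)F_j^-|\right)\tag{1}$$
*for all $j\ge2$ and all $2\times2$ matrices $Z$ with $\|Z\|\le1$.*

*Proof.* Any choice works for $j=1$. Suppose the choices are made up to $j-1$. The residues of $F_j$ at $a_{j-1}$ and $a_{j-1}-1$ are non-zero multiples of $u_{j-1}$ and $v_{j-1}$, and $s^{j-1}F_j(s)\to\xi$ at infinity. The slope of $F_j(s)$ is thus a non-constant rational function tending to zero.

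For $a_j$ large, $F_j^+$ and $F_j^-$ are therefore independent, and the four scalar products are positive for both signs. Choose the sign for which $\det[u_j,v_j]\det[F_j^+,F_j^-]>0$.

Drop the index $j$, and put $\kappa=v^tF^+/u^tF^-$. The matrix $Q=F^+u^t+\kappa F^-v^t$ is symmetric positive definite, as one sees in the basis $(u,v)$. Write $I-Z=Z_0+t(uv^t-vu^t)$ with $Z_0$ symmetric. Since $\|Z\|\le1$, the matrix $Z_0$ is positive semi-definite, so
$$\lambda_{\min}(Q)\|Z_0\|\le\operatorname{tr}((I-Z)Q)=u^t(I-Z)F^++\kappa\,v^t(I-Z)F^-.$$
The identity $u^t(I-Z)F^+=u^tZ_0F^++t\,v^tF^+$ then bounds $t$. ∎

The certificate $Q$ is borrowed from the optimal discrimination of two quantum states [H76].

Let $\Phi$ be the $K\times2$ matrix with rows $\sqrt{2/K}\,(\cos\frac{2\pi r}K,\sin\frac{2\pi r}K)$, $r=1,\dots,K$. Then $\Phi^t\Phi=I$ and $\Phi^t\mathbf 1=0$. The reflection with axis $u_j$ permutes the vertices of the regular $K$-gon. Its permutation matrix $\Sigma_j$ is symmetric and satisfies $\Sigma_j\Phi=\Phi(I-2v_jv_j^t)$.

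**Definition 3.2.** Let $\varepsilon>0$ and $\tau\in[0,1]$. A *polygon pair* on $\mathbb R^k\otimes\mathbb R^K$ has a block tridiagonal matrix $N$, with off-diagonal blocks $\varepsilon I$ and diagonal blocks
$$a_jI+L_j,\qquad L_j=\tfrac12(\Sigma_j-I)+E_j.$$
Here $E_j$ is symmetric Metzler, with $E_j\mathbf 1=0$ and $\|E_j\|\le\tau\varepsilon^k$. The columns of $b$ are
$$b_{1,2}=e_1\otimes\left(\mathbf 1/\sqrt K\pm\Phi\xi/\sqrt2\right),\qquad b_3=e_k\otimes\mathbf 1/\sqrt K.$$

Let $J$ be the block tridiagonal matrix with diagonal blocks $\Lambda_j$ and off-diagonal blocks $\varepsilon I$. When $\tau=0$, one has $N(I\otimes\Phi)=(I\otimes\Phi)J$.

**Lemma 3.2.** *Let $\varepsilon$ be small. If $\tau=0$, then $\mathcal C=\mathbb R^k\otimes(\mathbb R\mathbf 1\oplus\operatorname{Im}\Phi)$. If $\tau>0$, the $E_j$ can be chosen so that the pair is controllable.*

*Proof.* The vectors $b_1+b_2$ and $b_3$ generate $\mathbb R^k\otimes\mathbf 1$, on which $N$ is irreducible tridiagonal.

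After rescaling block $j$ by $\varepsilon^{j-1}$, the matrix $J$ tends to a block lower bidiagonal matrix $J_0$ as $\varepsilon\to0$. The vector $(sI-J_0)^{-1}(e_1\otimes\xi)$ has blocks $F_2(s),\dots,F_{k+1}(s)$, hence $2k$ distinct poles. So $(J,e_1\otimes\xi)$ is controllable for small $\varepsilon$, which gives the first claim.

Now let the $L_j$ range over all symmetric matrices that annihilate $\mathbf 1$. The choices allowed for $\tau>0$ have non-empty interior in this space, and non-controllability is an algebraic condition. One controllable point therefore suffices. Take all $L_j$ equal to one matrix whose restriction to $\mathbf 1^\perp$ has widely spaced eigenvalues and no eigenvector orthogonal to $\Phi\xi$. On $\mathbb R^k\otimes\mathbf 1^\perp$, the matrix $N$ then has simple spectrum and no eigenvector orthogonal to $b_1-b_2$. ∎

For $\tau>0$, we always make such a choice.

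## 4 Equivalence with two mobile zones

We first study triangular systems with a prescribed diagonal. Fix a chord graph $\Gamma$.

A *route* is a non-empty set $P\subset\{1,\dots,m\}$, read as an increasing path from $0$ to $m+1$. Spine zones have *level* $0$, and $x_j,y_j$ have level $j$. The level of a route is the largest level of its zones. Let $P_0$ be the spine, and let $P_j$ be the route of $\Gamma$ that leaves the spine only along chord $j$.

Give the spine zones distinct numbers $\lambda_z\in[0,1]$, and put $\lambda_{x_j}=R^j$, $\lambda_{y_j}=2R^j$. For a route of level $j$ containing both $x_j$ and $y_j$, let
$$\theta(P)=\prod_{z\in P\setminus\{x_j,y_j\}}\frac{2R^j-\lambda_z}{R^j-\lambda_z}.$$
As $R\to\infty$, this tends to $2^{|P|-2}$. We fix $R>2$ such that $|P|<|P_j|$ implies $\theta(P)<\theta(P_j)$.

Given weights $w_{zz'}\ge0$ for $0\le z<z'\le m+1$, let $w(P)$ be their product along $P$, and put
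$$h_w(s)=\sum_Pw(P)\prod_{z\in P}(s-\lambda_z)^{-1}.$$
This is the transfer function of the lower triangular system with diagonal entries $\lambda_z$, entries $w_{zz'}$ in position $(z',z)$, input vector $(w_{0z})$ and output vector $(w_{z,m+1})$.

Let $w^\eta$ equal $\eta^j$ on the edge $(x_j,y_j)$, one on the other edges of $\Gamma$, and zero elsewhere.

**Lemma 4.1.** *For small $\eta>0$, the function $h_{w^\eta}$ has $m$ poles, and every $w\ge0$ with $h_w=h_{w^\eta}$ is positive on all edges of $\Gamma$.*

*Proof.* Put $r_z(P)=\prod_{z'\in P\setminus\{z\}}(\lambda_z-\lambda_{z'})^{-1}$ if $z\in P$, and $r_z(P)=0$ otherwise. If $z$ has level $j$, equality of the residues at $\lambda_z$ reads
$$\sum_Pw(P)\,r_z(P)=\eta^j\left(r_z(P_j)+O(\eta)\right).\tag{2}$$
The right-hand side is non-zero for small $\eta$, which proves the first claim.

Suppose the second claim fails along a sequence $\eta\to0$. One has $r_z(P)>0$ when $\lambda_z$ is the largest number on $P$. Using (2) for decreasing values of $\lambda_z$, we obtain
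$$w(P)=O\left(\eta^{\operatorname{level}(P)}\right).\tag{3}$$
Pass to a subsequence on which every $w(P)/\eta^{\operatorname{level}(P)}$ has a limit $\bar w(P)$, and call $P$ *essential* if $\bar w(P)>0$. We show by induction that $P_j$ is the one essential route of level $j$. As these routes cover $\Gamma$, this gives a contradiction.

At level $0$, one has
$$\sum_{P\subset P_0}\bar w(P)\prod_{z\in P}(s-\lambda_z)^{-1}=\prod_{z\in P_0}(s-\lambda_z)^{-1}.$$
The decay as $s\to+\infty$ excludes all shorter routes.

Now let $P$ be essential of level $j\ge1$, and let $z\in P$ have level $i<j$. Exchange the parts of $P$ and $P_i$ that precede $z$. The product of the two weights is unchanged, so it has exact order $\eta^{i+j}$. Both new routes have level at least $i$, and one has level $j$. By (3), the other is essential of level $i$, hence equal to $P_i$. Thus *$P$ coincides with $P_i$ either before $z$ or after $z$.*

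Suppose moreover that $P$ contains both $x_j$ and $y_j$. Then no zone of $P$ lies between them. The part of $P$ before $x_j$ is empty, or is an initial segment of some $P_i$, $i<j$, ending at a zone $z$ of level $i$. Write $x_j=3\sigma-1$, so that $P_j$ has $2\sigma-1$ zones before $x_j$. The initial segment has:

- at most $2\sigma-2$ zones if $z=x_i$;
- at most $2\sigma-3$ zones if $z=y_i$;
- at most $2\sigma-1$ zones if $z$ is on the spine, with equality only for $z=x_j-1$.

The same count applies after $y_j$. Hence $P=P_j$ or $|P|<|P_j|$.

For routes of level $j$, put $\varphi(P)=r_{x_j}(P)+\theta(P_j)\,r_{y_j}(P)$. This is positive if $P$ contains only one of $x_j,y_j$. If $P$ contains both, it equals $(\theta(P_j)-\theta(P))\,r_{y_j}(P)$. So $\varphi$ vanishes at $P_j$ and is positive at every other essential route of level $j$.

By (2), $\sum\bar w(P)\varphi(P)=0$, where the sum is over routes of level $j$. So no other route of that level is essential. Finally, (2) with $z=y_j$ gives $\bar w(P_j)=1$. ∎

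Fix such an $\eta$, and write $h=h_{w^\eta}$. Define a pair with graph $\Gamma$ by
$$N_{zz}=\lambda_z,\qquad N_{zz'}=N_{z'z}=\varepsilon^{z'-z}w^\eta_{zz'}\quad(z<z'),\qquad b=[e_1,e_m].$$

**Proposition 4.1.** *For small $\varepsilon>0$, this pair is controllable. The graph of every pair with the same dimension and the same response contains $\Gamma$, up to a renumbering of the immobile zones.*

*Proof.* Let $D=\operatorname{diag}(\varepsilon^{z-1})$. The matrix $T_\varepsilon=D^{-1}ND$ tends to the triangular matrix $T_0$ of $w^\eta$, and
$$\varepsilon^{1-m}H_{21}(s)=e_m^t(sI-T_\varepsilon)^{-1}e_1\longrightarrow h(s).$$
Since $h$ has $m$ poles, $(T_0,e_1)$ and $(T_0^t,e_m)$ are controllable. So is $(N,b)$ for small $\varepsilon$.

Suppose that pairs $(N',b')$ contradict the second claim along a sequence $\varepsilon\to0$. By Lemma 2.2, $N'=UNU^t$ and $b'=Ub$ with $U$ orthogonal. Put $f(s)=(sI-T_\varepsilon)^{-1}e_1$ and $g(s)=(sI-T_\varepsilon^t)^{-1}e_m$. Fix $s,s'>\max_z\lambda_z$. As $N'$ is Metzler, the vectors
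$$UDf(s)=(sI-N')^{-1}b'_1,\qquad UD^{-1}g(s')=\varepsilon^{1-m}(s'I-N')^{-1}b'_2$$
are non-negative for small $\varepsilon$. Their scalar product $f(s)^tg(s')$ is bounded. Hence the product of their $i$-th entries is bounded, for each $i$.

At $\varepsilon=0$, finitely many vectors $f(s)$ span $\mathbb R^m$, and likewise for $g(s')$. So every product $(UD)_{iz}(UD^{-1})_{iz'}$ is bounded, that is,
$$U_{iz}U_{iz'}=O\left(\varepsilon^{|z-z'|}\right).$$
Along a subsequence, $U$ therefore tends to a signed permutation matrix. After renumbering, $U_{zz}\to\pm1$ and $U_{zz'}=O(\varepsilon^{|z-z'|})$. It follows that $N'_{zz}\to\lambda_z$ and $N'_{zz'}=O(\varepsilon^{|z-z'|})$.

The triple $(D^{-1}N'D,\ D^{-1}b'_1,\ \varepsilon^{1-m}Db'_2)$ is thus bounded, and its transfer function is $\varepsilon^{1-m}H_{21}$. Along a further subsequence, it tends to a lower triangular system with diagonal $(\lambda_z)$, non-negative weights and transfer function $h$. By Lemma 4.1, the limit weights are positive on $\Gamma$. So the graph of $(N',b')$ eventually contains $\Gamma$, a contradiction. ∎

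With Lemma 2.1 and Section 3.1, this gives the first main result.

**Theorem 4.1.** *Every chord graph $\Gamma$ is the graph of a controllable network with two mobile zones, such that every equivalent network with the same number of zones contains $\Gamma$ as a spanning subgraph. In particular, any graph with $q$ edges and no isolated vertex can be forced in this way as a minor, with $6q+2$ zones.*

## 5 Equivalence with three mobile zones

In this section, $(N,b)$ is a polygon pair, and $(N',b')$ is a pair *of any dimension* with the same response. Let $U$ be the isometry of Lemma 2.2. Put $f_j=U(e_j\otimes\mathbf 1/\sqrt K)$, and let $\Omega_j$ be the support of $f_j$.

**Lemma 5.1.** *The vectors $f_j$ are non-negative, and the layers $\Omega_j$ partition the immobile zones. For this partition, $N'$ is block tridiagonal, with diagonal blocks $N'_j$ and subdiagonal blocks $\varepsilon G_j$ such that*
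$$N'_jf_j=a_jf_j,\qquad G_jf_j=f_{j+1},\qquad G_j^tf_{j+1}=f_j.$$
*The eigenvalues of $N'_j$ are at most $a_j$, and $\|G_j\|=1$.*

*Proof.* The $f_j$ are orthonormal and satisfy
$$N'f_j=\varepsilon f_{j-1}+a_jf_j+\varepsilon f_{j+1},\qquad f_0=f_{k+1}=0.\tag{4}$$
The vectors $f_1=(b'_1+b'_2)/2$ and $f_k=b'_3$ are non-negative. One has $f_1^t(N'+cI)^if_k=0$ for $i<k-1$ and all $c$. Taking $c$ large shows that $\Omega_1$ and $\Omega_k$ are at distance at least $k-1$ in the graph of the immobile zones.

By (4), $f_j$ is a polynomial of degree $j-1$ in $N'$ applied to $f_1$. It is also a polynomial of degree $k-j$ applied to $f_k$. So every zone of $\Omega_j$ is at distance exactly $j-1$ from $\Omega_1$. The layers are thus disjoint, and no edge skips a layer.

On $\Omega_{j+1}$, (4) reads $\varepsilon f_{j+1}=N'f_j$, so $f_{j+1}\ge0$ by induction. Outside the layers it reads $N'f_j=0$, so no other immobile zone is adjacent to a layer. The columns of $b'$ are supported in $\Omega_1\cup\Omega_k$. By connectedness, there is no other immobile zone.

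The three identities now follow from (4). The two bounds follow from the Perron-Frobenius theorem, since $f_j$ is a positive eigenvector of $N'_j$ and of $G_j^tG_j$. ∎

The isometry $W=U(I\otimes\Phi)$ satisfies $\|N'W-WJ\|\le\tau\varepsilon^k$. Let $W_{il}$ be its block with rows in $\Omega_i$ and columns in the $l$-th copy of $\mathbb R^2$. Put
$$X_j=W_{jj},\qquad Z_j=X_j^tG_{j-1}X_{j-1}\quad(j\ge2).$$
Since $W(e_1\otimes\xi)=(b'_1-b'_2)/\sqrt2$, one has
$$W_{i1}\xi=0\quad(i\ge2),\qquad |X_1\xi|\le\sqrt2\,f_1\ \text{ entrywise}.\tag{5}$$

**Proposition 5.1.** *For small $\varepsilon$,*
$$Z_j=I+O(\tau),\qquad X_j^tX_j=I+O(\tau),\qquad N'_jX_j=X_j\Lambda_j+O(\sqrt\tau).$$
*The threshold on $\varepsilon$ and the constants depend neither on $\tau$ nor on $(N',b')$.*

*Proof.* Put $\delta_j=\|Z_j-I\|$ and $\delta=\tau+\max_j\delta_j\le3$. All estimates below are uniform in $\tau$ and $(N',b')$. The symbol $o(\delta)$ denotes a term bounded by $\delta$ times a function of $\varepsilon$ that tends to zero. Blocks with an index out of range are zero.

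*Step 1: first bounds.* The $X_j$ and $G_j$ have norm at most one, and $c^tZ_jc\ge1-\delta_j$ for unit vectors $c$. Hence
$$\begin{gathered}\|G_{j-1}X_{j-1}-X_j\|^2\le2\delta_j,\qquad\|G_{j-1}^tX_j-X_{j-1}\|^2\le2\delta_j,\\ \|I-X_i^tX_i\|\le2\delta_j\quad(i=j-1,\,j).\end{gathered}\tag{6}$$
Since $\sum_iW_{il}^tW_{il}=I$, it follows that $W_{il}=O(\sqrt\delta)$ for $i\ne l$. The relation between $N'W$ and $WJ$ reads
$$N'_iW_{il}-W_{il}\Lambda_l=\varepsilon\left(W_{i,l-1}-G_i^tW_{i+1,l}\right)+\varepsilon\left(W_{i,l+1}-G_{i-1}W_{i-1,l}\right)+O(\tau\varepsilon^k).\tag{7}$$
Each bracket consists of off-diagonal blocks or is bounded by (6). So the right-hand side is $O(\varepsilon\sqrt\delta)$. In particular,
$$N'_iX_i=X_i\Lambda_i+O(\varepsilon\sqrt\delta).\tag{8}$$

For $i\ge2$, (5) and (7) give $W_{i1}\xi=0$ and $W_{i1}\Lambda_1\xi=O(\varepsilon\sqrt\delta)$. The vectors $\xi$ and $\Lambda_1\xi$ are independent, so $W_{i1}=O(\varepsilon\sqrt\delta)$. Thus
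$$X_1^tX_1=I+o(\delta).\tag{9}$$

*Step 2: blocks above the diagonal.* For $i\le l$, put $Y_{il}=\varepsilon^{i-l}W_{il}$. For $i<l$, (7) becomes
$$N'_iY_{il}-Y_{il}\Lambda_l=Y_{i,l-1}-G_i^tY_{i+1,l}+\varepsilon^2\left(Y_{i,l+1}-G_{i-1}Y_{i-1,l}\right)+O(\varepsilon\tau).\tag{10}$$
The eigenvalues of $N'_i$ are at most $a_i$, and those of $\Lambda_l$ are at least $a_i+1$. So the operator on the left has a uniformly bounded inverse.

Let $\mu=\max_{i<l}\|Y_{il}\|$. Induction on $l-i$, starting from (6), gives $\mu=O(\sqrt\delta+\varepsilon^2\mu)$. Hence $\mu=O(\sqrt\delta)$.

*Step 3: projection on the plane.* For $i<l$, put $\Theta_{il}=X_i^tY_{il}$. Multiply (10) on the left by $X_i^t$, and use (6), (8) and Step 2. Up to an error $O(\varepsilon\delta+\varepsilon^2\max\|\Theta\|)$, we get
$$\Lambda_i\Theta_{il}-\Theta_{il}\Lambda_l=\begin{cases}X_i^tX_i-Z_l^t&\text{if }l=i+1,\\[1mm] \Theta_{i,l-1}-\Theta_{i+1,l}+O\big(\sqrt{\delta_{i+1}\delta}\big)&\text{if }l>i+1.\end{cases}\tag{11}$$
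The same induction as in Step 2 gives $\Theta_{il}=O(\delta)$. So the error in (11) is $o(\delta)$.

*Step 4: induction on the layers.* We show for $l=2,\dots,k$ that $\delta_l=o(\delta)$, and that $\Theta_{il}=o(\delta)$ for all $i<l$. Assume this for smaller values of $l$. Then $X_{l-1}^tX_{l-1}=I+o(\delta)$, by (6) or (9).

Let $(\lambda,c)$ be either $(a_l,u_l)$ or $(a_l-1,v_l)$. Equation (11) gives
$$\Theta_{l-1,l}\,c=(\lambda I-\Lambda_{l-1})^{-1}(Z_l^t-I)c+o(\delta),$$
$$\Theta_{il}\,c=(\lambda I-\Lambda_i)^{-1}\Theta_{i+1,l}\,c+o(\delta)\qquad(i<l-1).$$
By (5) and $W^tW=I$, one has $\xi^t\Theta_{1l}=0$. Therefore
$$c^t(Z_l-I)F_l(\lambda)=o(\delta)$$
for both choices of $(\lambda,c)$. Inequality (1) gives $\delta_l=o(\delta)$, and the two recurrences then give $\Theta_{il}=o(\delta)$.

For small $\varepsilon$ we thus have $\max_j\delta_j\le\delta/2$, that is, $\delta\le2\tau$. The statement follows from (6) and (8). ∎

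Fix such an $\varepsilon$. Give each zone $x\in\Omega_j$ the *position* $\chi(x)=X_j^te_x/f_j(x)\in\mathbb R^2$.

By Lemma 5.1, $\pi_j(x,x')=f_j(x)\,G_j(x',x)\,f_{j+1}(x')$ is a probability on $\Omega_j\times\Omega_{j+1}$, with marginals $f_j^2$ and $f_{j+1}^2$. It is positive exactly on the edges between these layers, and
$$\sum_{x,x'}\pi_j(x,x')\,\|\chi(x')-\chi(x)\|^2=\operatorname{tr}\left(X_j^tX_j+X_{j+1}^tX_{j+1}-2Z_{j+1}\right)=O(\tau).\tag{12}$$

**Proposition 5.2.** *If $\tau=0$, the graph of $(N',b')$ has a minor of minimum degree at least $k-2$.*

*Proof.* By (12), an edge between two layers joins zones with the same position. Contract all these edges. Each resulting class has a position and meets every layer. Delete the classes of position $0$. Some classes remain, since $X_1^tX_1=I$.

For $x\in\Omega_j$, the identity $N'_jX_j=X_j\Lambda_j$ reads
$$\sum_{x'\in\Omega_j\setminus\{x\}}N'_j(x,x')\,f_j(x')\,\big(\chi(x')-\chi(x)\big)=-f_j(x)\,v_jv_j^t\chi(x).$$
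By the maximum principle, $u_j^t\chi$ is constant on each connected component of the layer. So if $v_j^t\chi(x)\ne0$, the zone $x$ has a neighbour at a position $\chi(x)+tv_j$ with $t\ne0$.

Take a class of position $\chi\ne0$. For all but at most two indices $j$, the vector $v_j$ is neither orthogonal nor parallel to $\chi$. These indices give neighbouring classes whose positions are non-zero and pairwise distinct. ∎

For $\tau>0$, positions are only approximately preserved, and we argue in probability.

**Proposition 5.3.** *If $\tau>0$ is small enough, independently of $(N',b')$, the graph of $(N',b')$ has treewidth at least $k/64-1$.*

*Proof.* A *line* is a path $\omega=(\omega_1,\dots,\omega_k)$ with $\omega_j\in\Omega_j$. Give the lines the law $\mathbb P$ of the Markov chain whose consecutive marginals are the $\pi_j$. Limits below are taken as $\tau\to0$ and are uniform in $(N',b')$. By (12), $\max_j\|\chi(\omega_j)-\chi(\omega_1)\|\to0$ in $L^2$.

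*Couples of lines.* The matrix $Q_j=\exp(N'_j-a_jI)$ is symmetric, has non-negative entries and fixes $f_j$. Draw $(x,x')$ with probability $f_j(x)Q_j(x,x')f_j(x')$. Then draw lines $\omega$ and $\omega'$ conditioned to pass through $x$ and $x'$. This defines a symmetric law $\mathbb P_j$ on couples of lines, with both marginals equal to $\mathbb P$. Almost surely, $x$ and $x'$ are joined by a path inside $\Omega_j$.

Proposition 5.1 and Duhamel's formula give $Q_jX_j=X_j\exp(-v_jv_j^t)+O(\sqrt\tau)$. The second moment matrix of $\chi(x')-\chi(x)$ is $2X_j^t(I-Q_j)X_j$. So the displacement $\Delta=\chi(\omega'_1)-\chi(\omega_1)$ satisfies
$$\mathbb E_j\,\Delta\Delta^t\longrightarrow2(1-e^{-1})\,v_jv_j^t.$$
Thus $u_j^t\Delta\to0$ in $L^2$. Since $\sin^2\vartheta_j\ge1/2$, one eventually has $\mathbb E_j(\xi^t\Delta)^2\ge0.63$. By (5), $(\xi^t\Delta)^2\le8$, so
$$\mathbb P_j(\|\Delta\|\ge1/3)\ge(0.63-1/9)/8>0.064.$$

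Fix $\gamma>0$ such that the $k$ sets $\{\Delta:\|\Delta\|\ge1/3,\ |u_j^t\Delta|\le\gamma\}$ are at mutual distance more than $2\gamma$. Call two lines *$j$-partners* when:

- the couple has positive probability under $\mathbb P_j$;
- its displacement lies in the $j$-th of these sets;
- on each line, all positions are within $\gamma$ of the first.

This relation is symmetric, and for small $\tau$ its $\mathbb P_j$-probability exceeds $1/16$. Partners of a given line for different indices $j$ are disjoint.

*Pruning.* We use the standard argument that extracts large minimum degree from large average degree. Repeatedly remove a line that has remaining partners for fewer than $k/32$ indices. Removing $\omega$ lowers the total mass of partner couples, summed over $j$, by at most $(k/16)\mathbb P(\omega)$. This mass initially exceeds $k/16$. So a non-empty set $\mathcal L$ survives, in which every line has partners for at least $k/32$ indices.

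*A large bag.* Take a tree decomposition and root it. The bags that meet a connected set form a subtree, which has a top node. Choose $\omega\in\mathcal L$ whose top node $t$ is deepest.

For each of at least $k/32$ indices $j$, let $C_j$ be the union of a $j$-partner of $\omega$ in $\mathcal L$ and a path in $\Omega_j$ joining it to $\omega_j$. The set $C_j$ is connected and meets a bag at or below $t$. It also meets the top bag of the partner, which is not strictly below $t$. So $C_j$ meets the bag at $t$.

A zone lies on at most one of these partners and at most one of these paths. The bag at $t$ therefore has at least $k/64$ elements. ∎

With Lemmas 2.1 and 3.2, these propositions give the second main result.

**Theorem 5.1.** *For every $k\ge3$, there are two networks with three mobile zones and $4k^2$ immobile zones, with the following properties.*

*i. The first is not controllable, and its transfer matrix has McMillan degree $3k+3$. Every equivalent network, of any size, has a minor of minimum degree at least $k-2$.*

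*ii. The second is controllable. Every equivalent network, of any size, has treewidth at least $k/64-1$.*

## 6 Examples and discussion

### 6.1 Example 1: two mobile zones

Cubic expanders have treewidth proportional to their size. Applied to them, Theorem 4.1 gives controllable networks with $n$ zones whose equivalents with $n$ zones all have treewidth $\Omega(n)$. This is the largest possible order. With one mobile zone, treewidth one always suffices [RRDR16].

A short catalogue of sparse structures cannot replace MRMT and MINC either. Let $n=6q+2$, and take a list of $L$ graphs on $n$ vertices, each with at most $\ell$ edges. Suppose that every controllable network with two mobile zones and $n$ zones has an equivalent on a spanning subgraph of one of them.

There are at least $q!$ ways to form the couples in Definition 3.1. They are determined by the abstract graph and its oriented spine, and a chord graph contains $2^{O(q)}$ paths. So there are at least $2^{-O(q)}q!$ non-isomorphic chord graphs, and Theorem 4.1 gives
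$$L\binom{\ell}{7q+1}\ge2^{-O(q)}\,q!.$$
A single structure thus needs $\Omega(n^{8/7})$ edges. A catalogue with $\ell=O(n)$ needs $n^{\Omega(n)}$ members. Yet the transfer matrix has only $O(n)$ parameters.

### 6.2 Example 2: three mobile zones

For $k=8$, Theorem 5.1.i gives a network with $259$ zones and McMillan degree $27$. It has no planar equivalent of any size, since every simple planar graph has a vertex of degree at most five.

More generally, Mader's theorem [M67] states that, for each $t$, a large enough minimum degree forces the complete graph on $t$ vertices as a minor. Hence no class of graphs that excludes a fixed minor provides equivalents for all networks with three mobile zones.

**Remark 6.1.** If negative exchange coefficients are accepted, the block Lanczos algorithm gives a symmetric realization with half-bandwidth $p$, hence treewidth at most $p$. The obstructions above therefore come from the sign conditions, which are what give a network its physical meaning.

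## 7 Conclusion

The reduction of controllable networks to a simple structure with the same number of zones holds for one mobile zone and fails for two. For three mobile zones, bounded treewidth cannot be recovered even by adding arbitrarily many zones. For geosciences, this means that conservative tracer data from two or three flow paths can, in principle, certify a complex connectivity of the stagnant porosity.

Our examples use widely separated parameters and exact equivalence, so they give no bound for approximate models at a practical accuracy. We also do not know whether every network with two mobile zones has an equivalent of bounded treewidth when extra zones are allowed.

## References

[BDC15] T. Babey, J.-R. de Dreuzy, C. Casenave, Multi-Rate Mass Transfer (MRMT) models for general diffusive porosity structures, *Adv. Water Resour.*, 2015.

[BF04] L. Benvenuti, L. Farina, A tutorial on the positive realization problem, *IEEE Trans. Automat. Control*, 2004.

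[BYP05] W. J. Bruno, J. Yang, J. E. Pearson, Using independent open-to-closed transitions to simplify aggregated Markov models of ion channel gating kinetics, *Proc. Natl. Acad. Sci. USA*, 2005.

[CCK20] G. Calzavara, L. Consolini, J. Kavaja, Structured identification for network reconstruction of RC-models, arXiv:2007.10046.

[DL26] Y. Du, J. S. Li, Connectivity-constrained linear system realization: feasibility and realizable sets, arXiv:2611.26811.

[F68] A. Fialkow, A limitation of the series-parallel structure, *IEEE Trans. Circuit Theory*, 1968.

[H76] C. W. Helstrom, *Quantum Detection and Estimation Theory*, Academic Press, 1976.

[H17] T. H. Hughes, Why RLC realizations of certain impedances need many more energy storage elements than expected, *IEEE Trans. Automat. Control*, 2017.

[HG95] R. Haggerty, S. M. Gorelick, Multiple-rate mass transfer for modeling diffusion and surface reactions in media with pore-scale heterogeneity, *Water Resour. Res.*, 1995.

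[K89] P. Kienker, Equivalence of aggregated Markov models of ion-channel gating, *Proc. R. Soc. Lond. B*, 1989.

[M67] W. Mader, Homomorphieeigenschaften und mittlere Kantendichte von Graphen, *Math. Ann.*, 1967.

[PN85] K. Pruess, T. N. Narasimhan, A practical method for modeling fluid and heat flow in fractured porous media, *Soc. Pet. Eng. J.*, 1985.

[RRDR16] A. Rapaport, A. Rojas-Palma, J.-R. de Dreuzy, H. Ramírez, Equivalence of finite dimensional input-output models of solute transport and diffusion in geosciences, arXiv:1606.06438.
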